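\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Finite Dimension and the Slowest Rate\\ of the Proximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without metric subregularity, the residuals of the proximal point method
for a maximal monotone operator decay like $o(k^{-1/2})$, and the
exponent is optimal in Hilbert space. We ask what happens for a fixed
operator on $\R^n$. A planar example shows that the Hilbert space rate
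can recur infinitely often, so trajectories may have infinite length. We
then prove that this rate cannot be sustained in any finite dimension.
For $n=2p+1\geq9$, the residuals can decay like $k^{-\theta+o(1)}$ if and
only if $\theta\geq\theta_p$, where $\theta_p$ is the positive root of
$(2p-2)^{p-1}\theta^p=p^p(1-\theta)$. For general $n$, the slowest
sustainable exponent is $\frac12+\frac{\log n+O(1)}{n}$. Consequences for
the barycentric and Douglas--Rachford methods follow.
\end{abstract}

\section{Introduction}
Let $T:\HH\rightrightarrows\HH$ be a maximal monotone operator on a real
Hilbert space. Convex programs, saddle point problems and monotone
variational inequalities can all be put in the form
\begin{equation}\label{problem}
\mbox{Find } x\in\HH \quad\mbox{such that}\quad 0\in T(x).
\end{equation}
We assume throughout that a solution exists. Given $\lambda>0$, the
{\em proximal point algorithm} of \cite{Martinet70} and
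\cite{Rockafellar76} iterates the resolvent
$J_{\lambda T}=(I+\lambda T)^{-1}$:
\begin{equation}\label{prox}
x_{k+1}=J_{\lambda T}(x_k),\qquad k=0,1,2,\ldots.
\end{equation}
Its progress is measured by the {\em residuals}
$v_k:=x_{k-1}-x_k\in\lambda T(x_k)$.

Leventhal \cite{Leventhal09} proved that Algorithm \ref{prox} converges
linearly when $T$ is metrically subregular. Without that assumption, the
available guarantee is $\|v_k\|=o(k^{-1/2})$. The standard examples of
its sharpness either use infinitely many dimensions or change the
operator with $k$. They therefore do not say how slow the method can be
on a single problem in $\R^n$.

We show that the answer depends on $n$, and we find the slowest
sustainable exponent exactly in every odd dimension $n\geq9$. Section
\ref{background} collects what we need about resolvents and
subregularity. In Section \ref{convergence}, we first show that no better
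bound holds for {\em all} large $k$, even in the plane. We then prove
that every trajectory in $\R^n$ repeatedly beats the Hilbert space rate
by a power of $k$, and we construct trajectories showing that this power
is optimal in the dimensions just mentioned.

\section{Background and Notation}\label{background}
An operator $T$ is {\em monotone} if $\ip{x-x'}{v-v'}\geq0$ whenever
$v\in T(x)$ and $v'\in T(x')$. Every monotone operator has a maximal
monotone extension, maximal monotone operators have closed graphs, and a
continuous monotone map defined on all of $\HH$ is maximal. The
resolvents of maximal monotone operators are exactly the maps
$U:\HH\to\HH$ that are {\em firmly non-expansive}:
\begin{equation}\label{fne}
\|U(x)-U(y)\|^2+\|(I-U)(x)-(I-U)(y)\|^2\leq\|x-y\|^2 .
\end{equation}
In $\R^n$, the iterates of Algorithm \ref{prox} converge to a zero of
$T$. All of these facts can be found in \cite{BC17}.

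We call a sequence produced by Algorithm \ref{prox} a {\em trajectory},
and we write $d_k$ for the distance from $x_k$ to $T^{-1}(0)$. Replacing
$T$ by $\lambda T$, we take $\lambda=1$ from now on. Applied to two
iterates, Inequality \ref{fne} gives
\begin{equation}\label{gap}
g(i,j):=\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2\geq\|v_{i+1}-v_{j+1}\|^2 .
\end{equation}
Thus $\|x_a-x_{a+s}\|$ is non-increasing in $a$ for each $s$, and in
particular $\|v_k\|$ is non-increasing. Taking $j=i+1$ and summing yields
\begin{equation}\label{turning}
\sum_{i\geq k}\|v_i-v_{i+1}\|^2\leq\|v_k\|^2 .
\end{equation}
Applied to an iterate and a zero of $T$, Inequality \ref{fne} shows that
the trajectory stays in a ball of radius $d_0$ and that
\begin{equation}\label{fejer}
d_k^2+\|v_k\|^2\leq d_{k-1}^2 .
\end{equation}
Hence $\sum_k\|v_k\|^2\leq d_0^2$. This gives the bound
$\|v_k\|\leq d_0k^{-1/2}$ of \cite{BrezisLions78}, and also
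$\|v_k\|=o(k^{-1/2})$.

For $0<q\leq1$, the operator $T$ is {\em metrically subregular of order
$q$} at a zero $\bar x$ if, for some $\gamma>0$,
\begin{equation}\label{subreg}
d(x,T^{-1}(0))\leq\gamma\,d(0,T(x))^q\quad\mbox{for all $x$ near $\bar x$}.
\end{equation}
Suppose this holds at the limit of the trajectory. For $q=1$, combining
Inequalities \ref{fejer} and \ref{subreg} is the proof of linear
convergence in \cite{Leventhal09}. For $q<1$, the same combination gives
\begin{equation}\label{holder}
d_k=O\big(k^{-\frac{q}{2(1-q)}}\big);
\end{equation}
see \cite{LiMordukhovich12} and \cite{BLT17}. Since
$\|v_{2k}\|\leq d_kk^{-1/2}$, the {\em length} $\sum_k\|v_k\|$ of the
trajectory is then finite whenever $q>\frac12$.

We identify $\R^2$ with $\CC$ and write $\ii$ for the imaginary unit. The
basic example of slow convergence is the rotation $T(z)=\ii\omega z$ with
$\omega>0$ small. Its trajectories $x_k=(1+\ii\omega)^{-k}x_0$ complete a
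turn in about $\omega^{-1}$ steps, but need about $\omega^{-2}$ steps to
halve their norm. Finally, $a_k\asymp b_k$ means that $a_k/b_k$ lies
between two positive constants for large $k$.

\section{Dimension and Sublinear Convergence}\label{convergence}
The worst case of Algorithm \ref{prox} after a prescribed number of steps
was found in \cite{GuYang20}. It is attained by a planar rotation whose
frequency depends on the number of steps. In infinite dimensions, all
frequencies can be used at once, as in \cite{DavisYin16}. For instance,
given $\theta>\frac12$, the direct sum of the rotations with frequencies
$2^{-m}$, started from radii $2^{-m(2\theta-1)}$, has
$\|v_k\|\asymp k^{-\theta}$. Subdifferentials of convex functions behave
much better. Their residuals are $O(1/k)$ (see \cite{GuYang23}), and in
$\R^n$ their trajectories have finite length \cite{DDDL15}. Finite length
was used in \cite{SiegelW23} to separate the finite- and
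infinite-dimensional rates of convex gradient flows.

Our first result shows that neither property extends to monotone
operators on the plane.

\begin{thm}\label{plane}
Each of the following occurs for some Lipschitz monotone map
$T:\R^2\to\R^2$ with $T^{-1}(0)=\{0\}$ and some trajectory.
\begin{enumerate}
\item Given any positive sequence $\epsilon_k\to0$, we have
$\|v_k\|\geq\epsilon_kk^{-1/2}$ for infinitely many $k$.
\item Given $0<q<1$, the map $T$ is metrically subregular of order $q$ at
$0$ and $\limsup_k k^{\frac{q}{2(1-q)}}d_k>0$. If $q\leq\frac12$, the
trajectory also has infinite length.
\end{enumerate}
\end{thm}

\pf Let $\psi(\rho)=\min\{1,\max\{0,\rho-1\}\}$ and
$$G(z)=\ii\,\psi(|z|)^2z+3\psi(|z|)\frac{z}{|z|},\qquad G(0)=0.$$
This map is Lipschitz, vanishes on the unit disc, and satisfies
$|G(z)|\leq3|z|$. In the polar frame at radius $\rho$, the symmetric part
of its Jacobian is
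$$\begin{pmatrix}3&\rho\psi\\ \rho\psi&3\psi/\rho\end{pmatrix}
\mbox{ if }1<\rho<2,\qquad
\begin{pmatrix}0&0\\0&3/\rho\end{pmatrix}\mbox{ if }\rho>2 .$$
Both matrices are positive semidefinite, so $G$ is monotone.

Take integers $4\leq k_1\leq k_2\leq\cdots$ tending to infinity. Set
$\omega_m=1/(2\sqrt{k_m})$, $r_1=1$ and $r_{m+1}=\omega_mr_m/24$, and
define
$$T(z)=\sum_{m\geq1}(\omega_m-\omega_{m+1})\,r_{m+1}\,G(z/r_{m+1}).$$
Then $T$ is Lipschitz and monotone, and $|T(z)|\leq|z|$. It has the form
$T(z)=(a(|z|)+\ii\omega(|z|))z$ with $a\geq0$, and
$\omega(\rho)\geq\omega_m$ for $\rho\geq2r_{m+1}$. In particular, $0$ is
its only zero. For $r_m/8\leq\rho\leq r_m$, the first $m-1$ terms of the
sum vanish, so
$$\omega(\rho)=\omega_m,\qquad
a(\rho)\leq3\omega_mr_{m+1}/\rho\leq\omega_m^2 .$$

Start from $x_0=2$. The identity $x_{k-1}=x_k+T(x_k)$ shows that
$|x_{k-1}|/|x_k|$ always lies in $[1,2]$, and that it is at most
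$1+2\omega_m^2$ when $r_m/8\leq|x_k|\leq r_m$. Let $j$ be the first index
with $|x_j|\leq r_m$. By induction on $l$,
$$|x_{j+l}|\geq\frac{r_m}{2}e^{-2l\omega_m^2}\geq\frac{r_m}{4}
\qquad(0\leq l\leq k_m).$$
Since $|x_k|$ and $|v_k|=|T(x_k)|$ are non-increasing, we obtain
\begin{equation}\label{planarbound}
|x_{k_m}|\geq\frac{r_m}{4},\qquad
|v_{k_m}|\geq|v_{j+k_m}|\geq\frac{r_m}{8\sqrt{k_m}} .
\end{equation}

The number $r_m$ depends only on $k_1,\ldots,k_{m-1}$. For the first
claim, we may therefore choose $k_m$ with $\epsilon_{k_m}\leq r_m/8$.

For the second, let $\alpha=1/q-1$ and $k_m=\lceil4r_m^{-2\alpha}\rceil$,
so that $\omega_m\geq r_m^\alpha/5$. For $2r_{m+1}\leq|z|\leq2r_m$ we get
$|T(z)|\geq\omega_m|z|\geq2^{-\alpha}|z|^{1/q}/5$, which is Inequality
\ref{subreg}. By Inequality \ref{planarbound},
$$|x_{k_m}|\geq\tfrac14k_m^{-1/(2\alpha)},\qquad
k_m|v_{k_m}|\geq\tfrac14r_m^{1-\alpha}.$$
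The first bound is the claim about $d_k$. If $q\leq\frac12$, the second
shows that $k|v_k|$ does not tend to zero, so the non-increasing sequence
$|v_k|$ is not summable. \finpf

In particular, the estimate \ref{holder} and the condition $q>\frac12$
for finite length are already sharp in the plane.

In this example, each slow phase is followed by a collapse of the
residual. With more dimensions, the phases in different planes can be
staggered so that one is always in progress. We now determine how slow a
rate can be sustained, by this or any other means. Put
$\theta_1=\theta_2=\theta_3=\frac34$, and for $p\geq4$ let $\theta_p$ be
the unique positive root of
\begin{equation}\label{root}
(2p-2)^{p-1}\,\theta^p=p^p\,(1-\theta).
\end{equation}
The function $\mu\mapsto\mu^{p-1}(\theta-\mu/2)$ has its maximum over
$\mu>0$ at $\mu=2\theta(p-1)/p$, and Equation \ref{root} says that this
maximum equals $1-\theta$. For $\theta=\frac12$ the maximum is less than
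$\frac12$. For $\theta=\frac34$ and $p\geq4$ it exceeds $\frac14$, the
value at $\mu=1$. Hence $\frac12<\theta_p<\frac34$ for $p\geq4$.
Moreover, for every $p\geq1$,
\begin{equation}\label{extremal}
\mu^{p-1}(\theta_p-\mu/2)\leq1-\theta_p\qquad\mbox{for all }\mu\geq1 ;
\end{equation}
when $p\leq3$ this follows from $\mu^2(3-2\mu)\leq1$.

\begin{thm}\label{upper}
Let $n\geq2$, $p=\lfloor n/2\rfloor$ and $\theta<\theta_p$. There is an
integer $N$, depending only on $n$ and $\theta$, with the following
property. For every trajectory in $\R^n$ and every integer $K\geq N$,
there is an index $k$ with $K\leq k\leq K^N$ such that
$$\|v_k\|\leq d_0\,k^{-\theta}.$$
\end{thm}

The idea is that a slower trajectory would rotate in $p+1$ almost
orthogonal planes. The model for this is the theorem of von Neumann and
Schoenberg \cite{vNS41} that a curve whose distances are invariant under
time shifts is a superposition of orthogonal rotations and a drift.
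Inequality \ref{gap} provides an approximate invariance, which we exploit
directly.

To detect a rotation near time $k$ at time scale $s$, fix positive
integers $k,s$ with $v_k\neq0$ and define, for $a\geq k$,
$$c_a(s)=\frac{x_a-x_{a+s}}{s\|v_k\|},\qquad w_a=c_a(s)-c_{a+s}(s),\qquad
M(k,s)=\frac1k\sum_{a=k}^{2k-1}w_aw_a^T .$$
The norm $\|c_a(s)\|$ is at most $1$ and is non-increasing in $a$. Also,
\begin{equation}\label{wbounds}
\|w_a\|\leq2,\qquad\|w_{a+1}-w_a\|\leq4/s,
\end{equation}
and the parallelogram law gives
\begin{equation}\label{parallelogram}
\|w_a\|^2=2\|c_a(s)\|^2+2\|c_{a+s}(s)\|^2-4\|c_a(2s)\|^2 .
\end{equation}

We need three lemmas. The first says that an oscillation occupies at
least two dimensions.

\begin{lem}\label{twodim}
Let $\delta=(\tr M(k,s))^{1/2}>0$. If $s\geq32/\delta$ and
$k\geq2^{14}s/\delta^5$, then the second largest eigenvalue of $M(k,s)$
is at least $2^{-16}\delta^6/n$.
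\end{lem}

\pf Note that $\delta\leq2$, and put
$\ell=\lceil16s/\delta\rceil\leq18s/\delta$. Divide $\{k,\ldots,2k-1\}$
into blocks of $\ell$ consecutive indices, discarding fewer than $\ell$
at the end. At least $\delta^2k/8$ indices satisfy
$\|w_a\|^2\geq\delta^2/2$, so at least $\delta^2k/(8\ell)-1$ blocks
contain one.

Each term in Equation \ref{parallelogram} is monotone in $a$, so the
total variation of $\|w_a\|^2$ is at most $8$. Therefore at most
$32/\delta^2$ of these blocks also contain an index with
$\|w_a\|^2<\delta^2/4$. The assumption on $k$ gives
$\delta^2k/(16\ell)\geq36/\delta^2\geq1+32/\delta^2$. Hence there are at
least $\delta^2k/(16\ell)$ blocks throughout which $\|w_a\|\geq\delta/2$.

Fix such a block and a unit vector $e$. The sum of $w_a$ over the block
telescopes to a vector of norm at most $2s$, so the mean of $\ip{w_a}{e}$
has absolute value at most $\delta/8$. Consecutive values differ by at
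most $4/s\leq\delta/8$. It follows that $|\ip{w_a}{e}|\leq\delta/8$ at
some index of the block, and then that $|\ip{w_a}{e}|\leq\delta/4$ at no
fewer than $\delta s/32$ of its indices. At each of these,
$\|w_a\|^2-\ip{w_a}{e}^2\geq3\delta^2/16$. Summing over the blocks,
$$\tr M(k,s)-\ip{M(k,s)e}{e}\geq
\frac{\delta^2}{16\ell}\cdot\frac{\delta s}{32}\cdot\frac{3\delta^2}{16}
\geq2^{-16}\delta^6 .$$
Now take $e$ to be an eigenvector for the largest eigenvalue. \finpf

The second lemma says that a later and slower oscillation is almost
orthogonal to an earlier one, unless its radius is very small.

\begin{lem}\label{orthogonal}
If $d_0=1$, $k\leq k'$ and $v_{k'}\neq0$, then for all $s,s'\geq1$,
$$\tr\big(M(k,s)M(k',s')\big)\leq
\frac{16s}{s'}+\frac{128}{k\,s'\,\|v_k\|\,\|v_{k'}\|} .$$
\end{lem}

\pf Let $w_a$ and $w'_b$ be the vectors defining the two matrices, and
put $y_a=\sum_{i=0}^{s-1}c_{a+i}(s)$. Then $\|y_a\|\leq s$ and
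$w_a=y_a-y_{a+1}$, so
$$\ip{w_a}{w'_b}=\Big[\ip{y_a}{w'_b}-\ip{y_{a+1}}{w'_{b+1}}\Big]
+\ip{y_{a+1}}{w'_{b+1}-w'_b}.$$
By Inequality \ref{wbounds}, the last term has absolute value at most
$4s/s'$. For the bracket, we use the identity
\begin{align*}
2\ip{x_i-x_{i'}}{x_j-x_{j'}}={}&\|x_i-x_{j'}\|^2+\|x_{i'}-x_j\|^2\\
&-\|x_i-x_j\|^2-\|x_{i'}-x_{j'}\|^2 .
\end{align*}
It expresses the bracket as $(2ss'\|v_k\|\|v_{k'}\|)^{-1}$ times a sum of
$8s$ terms $\pm g(a+\alpha,b+\beta)$, where the offsets
$\alpha,\beta\geq0$ do not depend on $a$ or $b$.

The function $g$ is non-negative, and its sum along any diagonal
telescopes to at most $4$, because the trajectory has diameter at most
$2$. A $k\times k'$ rectangle meets at most $2k'$ diagonals, so the mean
of $g$ over it is at most $8/k$. Consequently,
$$\frac1{kk'}\sum_{a=k}^{2k-1}\sum_{b=k'}^{2k'-1}|\ip{w_a}{w'_b}|\leq
\frac{4s}{s'}+\frac{32}{k\,s'\,\|v_k\|\,\|v_{k'}\|} .$$
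The trace in question is the mean of $\ip{w_a}{w'_b}^2$, and
$|\ip{w_a}{w'_b}|\leq4$. \finpf

The third lemma selects the times at which to look. In its application,
$t$ and $L(t)$ will be the logarithms of $k$ and $s$ to the base $K$.

\begin{lem}\label{select}
Let $p\geq1$ and $\frac12<\theta<\theta_p$. Suppose that
$t/2\leq L(t)\leq\theta t$ for $t=1,2,\ldots$. Then there are positive
integers $t_0<\cdots<t_p$ such that $L(t_0)<\cdots<L(t_p)$ and
$$\theta t_j-L(t_j)<(1-\theta)t_0\qquad(j=1,\ldots,p).$$
\end{lem}

\pf Let $\tau_1<\tau_2<\cdots$ be the integers at which $L$ strictly
exceeds all of its earlier values. There are infinitely many, since $L$
is unbounded. Put $\mu_m=\tau_{m+1}/\tau_m$. We have
$$\theta\tau_m\geq L(\tau_m)\geq L(\tau_{m+1}-1)\geq(\tau_{m+1}-1)/2,$$
and so $1<\mu_m\leq3$. Fix $\kappa$ with
$1<\kappa<(1-\theta)/(1-\theta_p)$. By the last display and Inequality
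\ref{extremal}, there is an $m_0$ such that, for $m\geq m_0$,
\begin{equation}\label{leftend}
\theta\tau_m-L(\tau_m)<(\theta_p-\mu_m/2)\tau_m
\leq(1-\theta_p)\tau_m\mu_m^{1-p}
\end{equation}
and
\begin{equation}\label{rightend}
(1-\theta_p)\kappa\tau_m\leq(1-\theta)(\tau_m-1).
\end{equation}

Consider the intervals
$I_m=[\log(\tau_m\mu_m^{1-p}),\,\log(\kappa\tau_m)]$. The length of $I_m$
is at least $(p-1+\eta)\log\mu_m$, where $\eta=\log\kappa/\log3>0$. The
intervals with $m_0\leq m<m_1$ therefore have total length at least
$(p-1+\eta)\log(\tau_{m_1}/\tau_{m_0})$. They all lie in one interval of
length $\log(\tau_{m_1}/\tau_{m_0})+O(1)$. For large $m_1$, some point
$y$ must thus belong to at least $p$ of them.

Let $t_1<\cdots<t_p$ be the corresponding values of $\tau_m$, and let
$t_0=t_1-1$. The values $L(t_j)$ increase strictly, by the definition of
the $\tau_m$. Inequalities \ref{leftend} and \ref{rightend} give, for
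$j\geq1$,
$$\theta t_j-L(t_j)<(1-\theta_p)e^y\leq(1-\theta_p)\kappa t_1
\leq(1-\theta)t_0,$$
as required. \finpf

\noindent{\bf Proof of Theorem \ref{upper}\ \ }
We may assume that $\theta>\frac12$. If the theorem fails, then for every
$N$ there are a trajectory and an integer $K\geq N$ such that, after
rescaling to $d_0=1$,
$$\|v_k\|>k^{-\theta}\qquad(K\leq k\leq K^N).$$
All limits below are taken as $N\to\infty$.

Fix a positive integer $t$ and let $B=\lceil\sqrt{\log K}\,\rceil$. Since
$\|v_k\|\leq1$, the product of the ratios $\|v_{2k}\|/\|v_k\|$ over
$k=2^jK^t$, $0\leq j<B$, is at least $(2^BK^t)^{-\theta}$. One of these
indices, which we call $k=k(t)$, therefore satisfies
$$k=K^{t+o(1)},\qquad\|v_{2k}\|\geq K^{-o(1)}\|v_k\| .$$

For this $k$, let $E(s)$ be the mean of $\|c_a(s)\|^2$ over $k\leq a<2k$.
Then $E(1)\geq K^{-o(1)}$. Let $S$ be the power of two in
$[k^{7/8},2k^{7/8})$. Since the trajectory has diameter at most $2$ and
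$\|v_k\|\geq k^{-3/4}$, we have $E(S)\leq4k^{-1/4}$. The mean of
$\|c_{a+s}(s)\|^2$ is at least $E(s)-s/k$, so Equation
\ref{parallelogram} gives
$$\tr M(k,s)\geq4E(s)-4E(2s)-2s/k .$$
Summed over $s=1,2,4,\ldots,S/2$, the right side is at least
$$4E(1)-16k^{-1/4}-4k^{-1/8}\geq K^{-o(1)}.$$
There are only $O(\log K)$ terms. Hence some $s=s(t)\leq k^{7/8}$
satisfies $\delta^2:=\tr M(k,s)\geq K^{-o(1)}$.

We next bound this $s$ from both sides. The diameter bound gives
$\delta\leq4/(s\|v_k\|)$. On the other hand,
$$s\|v_k\|\,w_a=\sum_{i=1}^{s}\sum_{j=0}^{s-1}(v_{a+i+j}-v_{a+i+j+1}).$$
By Inequality \ref{turning}, each of these $s^2$ terms has root mean
square at most $\|v_k\|/\sqrt k$ over $k\leq a<2k$. So
$\delta\leq s/\sqrt k$. Together, these bounds give
$$K^{t/2-o(1)}\leq s(t)\leq K^{\theta t+o(1)} .$$
In particular, Lemma \ref{twodim} applies for large $N$. Writing
$M_t=M(k(t),s(t))$, we obtain an orthogonal projection $P_t$ of rank two
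such that
\begin{equation}\label{dominate}
M_t\succeq K^{-o(1)}P_t
\end{equation}
in the positive semidefinite order.

By a diagonal argument, pass to a subsequence along which
$\log s(t)/\log K$ converges for every $t$, and call the limit $L(t)$.
Then $t/2\leq L(t)\leq\theta t$. Let $t_0,\ldots,t_p$ be given by Lemma
\ref{select}. For $i<j$, Lemma \ref{orthogonal} yields
$$\tr(M_{t_i}M_{t_j})\leq K^{L(t_i)-L(t_j)+o(1)}
+K^{\theta t_j-L(t_j)-(1-\theta)t_i+o(1)} .$$
Both exponents have negative limits, so Inequality \ref{dominate} implies
that $\tr(P_{t_i}P_{t_j})\to0$.

The matrix $P=\sum_{j=0}^pP_{t_j}$ thus has $\tr P=2p+2$ and
$\tr(P^2)\to2p+2$. Since $(\tr P)^2\leq n\tr(P^2)$, we conclude that
$n\geq2p+2$. This contradicts $p=\lfloor n/2\rfloor$. \finpf

By Theorem \ref{plane}, the conclusion cannot be strengthened to hold for
all large $k$. Our next result shows that the exponent cannot be improved
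in odd dimensions $n\geq9$. The construction uses $p$ planes in turn,
each for a sequence of ever slower rotations. One further coordinate
decreases very slowly, and it compensates for the loss of monotonicity
caused by reusing a plane.

\begin{thm}\label{lower}
Let $p\geq2$, $\frac12<\theta<1$ and $\mu>1$, and suppose that
\begin{enumerate}
\item $\mu^{p-1}(\theta-\mu/2)\geq1-\theta$;
\item $\theta\mu^{p-1}\geq1$.
\end{enumerate}
Then some maximal monotone operator on $\R^{2p+1}$ has a trajectory with
$x_k\to0$ and
$$\|v_k\|\asymp\frac{1}{k^{\theta}\log^2k}.$$
Such a $\mu$ exists whenever $p\geq4$ and $\theta_p\leq\theta<1$, and
also when $p=2$ and $\theta=2^{-1/3}$.
\end{thm}

\pf We begin with the last statement. For $p\geq4$, take
$\mu=2\theta_p(p-1)/p$. At $\theta=\theta_p$, Assumption 1 is an
equality, and $\theta_p\mu^{p-1}=p(1-\theta_p)>1$. This gives Assumption
2 and also $\mu>1$. Both assumptions persist as $\theta$ increases. For
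$p=2$, take $\mu=2^{1/3}$.

It suffices to construct a sequence $x_k\to0$ whose differences
$v_k=x_{k-1}-x_k$ have the stated size and satisfy
\begin{equation}\label{monotone}
\ip{v_k-v_l}{x_k-x_l}\geq0\qquad(1\leq k<l).
\end{equation}
Indeed, the pairs $(x_k,v_k)$ then lie in the graph of a maximal monotone
operator $T$. This operator has $x_k=J_T(x_{k-1})$, and $0\in T(0)$
because its graph is closed.

Let $t_m=t_0^{\mu^m}$, with $t_0\geq2$ so large that $t_{m+1}\geq16t_m$
for all $m\geq0$. Fix a smooth non-increasing function $\chi$ that equals
$1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Below, $c$ and $C$ denote
positive constants depending only on $p,\theta,\mu,t_0$ and $\chi$. For
$m\geq p$ and $t\geq0$, put
$$\omega_m=t_m^{-1/2},\qquad\sigma_m=(\log t_m)^{-2},$$
$$a_m(t)=\frac{\sigma_m}{\omega_m(t+t_{m-1})^{\theta}}\,
\chi\Big(\frac{t}{t_m}\Big)\Big(1-\chi\Big(\frac{t}{8t_{m-p}}\Big)\Big).$$
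The {\em $m$th mode} is the complex sequence
$z_m(k)=a_m(k)(1+\ii\omega_m)^{-k}$. With a constant $H$ to be chosen
later, define
$$x_k=\Big(\frac{H}{\log(k+2)},\ \sum_{m\equiv1}z_m(k),\ \ldots,\
\sum_{m\equiv p}z_m(k)\Big)\in\R\times\CC^p,$$
where the congruences are modulo $p$.

Call mode $m$ {\em active} at $k$ if $a_m(k)$ or $a_m(k-1)$ is non-zero.
This requires $8t_{m-p}<k\leq3t_m$, so each plane has at most one active
mode at any time. Let $A_m=\sigma_m\omega_m^{-1}t_{m-1}^{-\theta}$. Then
$0\leq a_m\leq A_m$, $|a_m'(t)|\leq CA_m/t$ and
$|a_m''(t)|\leq CA_m/t^2$. Assumptions 1 and 2 give, respectively,
\begin{equation}\label{amplitude}
A_m\leq\sigma_mt_{m-p}^{\theta-1}\leq\sigma_m,\qquad
\omega_mA_m\leq\sigma_m/t_{m-p}.
\end{equation}
In particular, $x_k\to0$. Writing $b_m(t)=a_m(t-1)-a_m(t)$, the
differences of mode $m$ are
\begin{equation}\label{modestep}
y_m(k):=z_m(k-1)-z_m(k)=\ii\omega_mz_m(k)+b_m(k)(1+\ii\omega_m)^{1-k}.
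\end{equation}

We first check the size of $v_k$. By Equation \ref{modestep},
\begin{equation}\label{speed}
|y_m(k)|\leq\omega_ma_m(k)+CA_m/k\leq C\sigma_mk^{-\theta}.
\end{equation}
Also, $\sigma_m\leq C/\log^2(k+2)$ whenever $k\leq3t_m$. The first
coordinate of $v_k$ is $O(1/(k\log^2k))$, so the upper bound follows. For
the lower bound, given a large $k$, choose $m$ with
$t_{m-1}\leq k-1\leq t_m$. Both cutoff factors in $a_m(k-1)$ then equal
$1$. Taking the imaginary part of $y_m(k)(1+\ii\omega_m)^k$ gives
$$|y_m(k)|\geq\omega_ma_m(k-1)(1+\omega_m^2)^{-k/2}
\geq\frac{c}{k^{\theta}\log^2k}.$$

It remains to prove Inequality \ref{monotone}. Fix $1\leq k<l$ and put
$$\Delta=\min\Big\{1,\frac{l-k}{k}\Big\},\qquad
\Gamma=\frac{\Delta^2}{k\log^4(k+2)} .$$
The function $h(t)=1/\log(t+2)$ is decreasing and convex. On $[k-1,2k]$
it satisfies
$$-h'\geq\frac{c}{k\log^2(k+2)},\qquad h''\geq\frac{c}{k^2\log^2(k+2)}.$$
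Hence the first coordinate contributes at least $cH^2\Gamma$ to the left
side of Inequality \ref{monotone}. We will show that each plane
contributes at least $-C\Gamma$, so that any large $H$ will do.

Consider one mode, and let
$Q_m=\ip{y_m(k)-y_m(l)}{z_m(k)-z_m(l)}$. We claim that
\begin{equation}\label{onemode}
Q_m\geq-C\Gamma .
\end{equation}
We may assume that $k\leq3t_m$, since otherwise $Q_m=0$. It is then
enough to show that $Q_m\geq-C\sigma_m^2\Delta^2/k$. For real $t\geq1$,
let
$$\alpha_t=a_m(t)(1+\omega_m^2)^{-t/2},\qquad
\beta_t=b_m(t)(1+\omega_m^2)^{-t/2}.$$
On the supports of these functions we have $\omega_m^2\leq3/t$, so
$$0\leq\alpha_t\leq A_m,\qquad|\alpha'_t|+|\beta_t|\leq CA_m/t,\qquad
|\beta'_t|\leq CA_m/t^2 .$$
The term $\ii\omega_mz_m$ in Equation \ref{modestep} is skew and
contributes nothing to $Q_m$. With $\phi=(l-k)\arctan\omega_m$, expanding
the other term gives
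\begin{align*}
Q_m={}&(\alpha_k-\alpha_l)(\beta_k-\beta_l)
+(\alpha_l\beta_k+\alpha_k\beta_l)(1-\cos\phi)\\
&+\omega_m(\alpha_l\beta_k-\alpha_k\beta_l)\sin\phi .
\end{align*}
If $l>2k$, all three terms are bounded in absolute value by $CA_m^2/k$,
which suffices because $A_m\leq\sigma_m$.

Suppose instead that $l\leq2k$. The first term is bounded in absolute
value by $CA_m^2(l-k)^2/k^3$. So is the third, because
$$|\alpha_l\beta_k-\alpha_k\beta_l|\leq CA_m^2(l-k)/k^2,\qquad
\omega_m|\sin\phi|\leq\omega_m^2(l-k)\leq3(l-k)/k .$$
The function $a_m$ is non-increasing on $[16t_{m-p},\infty)$, so the
second term is non-negative unless $k\leq17t_{m-p}$. In that case
Inequality \ref{amplitude} gives $\omega_mA_m\leq17\sigma_m/k$, and the
second term is at least
$$-C\omega_m^2A_m^2(l-k)^2/k\geq-C\sigma_m^2(l-k)^2/k^3 .$$
This proves Inequality \ref{onemode}.

Now fix a plane. Its contribution is zero or a single $Q_m$, unless one
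mode $m$ is active at $k$ and a different mode $m'$ is active at $l$. In
that case $m'\geq m+p$, $k\leq3t_m$ and $l>8t_m$, so $\Delta=1$. The
contribution is then
$$Q_m+Q_{m'}-\ip{y_m(k)}{z_{m'}(l)}-\ip{y_{m'}(l)}{z_m(k)} .$$
Since $\sigma_{m'}\leq\sigma_m$ and $t_{m'-p}\geq t_m\geq k/3$,
Inequalities \ref{amplitude} and \ref{speed} give
\begin{align*}
|y_m(k)|\,|z_{m'}(l)|&\leq C\sigma_mk^{-\theta}\cdot\sigma_mt_m^{\theta-1}
\leq C\sigma_m^2/k,\\
|y_{m'}(l)|\,|z_m(k)|&\leq\big(\sigma_m/t_m+C\sigma_m/l\big)\,\sigma_m
\leq C\sigma_m^2/k .
\end{align*}
Both products are at most $C\Gamma$, which completes the proof. \finpf

To combine the two theorems, let $\Theta_n$ be the infimum of those
$\theta$ for which some trajectory in $\R^n$ satisfies
$\|v_k\|\geq k^{-\theta}$ for all large $k$.

\begin{cor}\label{exact}
If $n=2p+1\geq9$, then $\Theta_n=\theta_p$, and there is a trajectory in
$\R^n$ with $\|v_k\|=k^{-\theta+o(1)}$ if and only if
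$\theta\geq\theta_p$. If $n=2p\geq10$, then
$\theta_p\leq\Theta_n\leq\theta_{p-1}$. As $n\to\infty$,
$$\Theta_n=\frac12+\frac{\log n+O(1)}{n}.$$
\end{cor}

\pf Theorem \ref{upper} gives the lower bounds. Theorem \ref{lower}
realizes the exponents in $[\theta_p,1)$, and its examples embed in any
larger dimension. Exponents $\theta\geq1$ occur on the line, since the
decreasing convex sequences $1/\log(k+2)$ and, for $\theta>1$,
$(k+1)^{1-\theta}$ satisfy Inequality \ref{monotone}. Finally, Equation
\ref{root} can be written as
$$(2\theta_p)^p=2p(1-\theta_p)\Big(\frac{p}{p-1}\Big)^{p-1}.$$
The right side lies between $p/2$ and $ep$, so
$2\theta_p=1+(\log p+O(1))/p$. \finpf

For $n=9$, $11$, $21$ and $101$, the exponent $\Theta_n$ is approximately
$0.743$, $0.729$, $0.665$ and $0.550$. We have not determined its exact
value in even dimensions or for $n=3,5,7$. The same two theorems do give
$\Theta_n\geq\frac34$ for $n\leq7$ and $\Theta_n\leq2^{-1/3}<0.8$ for
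$n\geq5$.

These results carry over to methods involving several operators. The
{\em barycentric proximal method} of \cite{Lehdili99}, analyzed under
metric subregularity in \cite{Leventhal09}, iterates the map
$\frac1m\sum_{i=1}^mJ_{\lambda T_i}$. The {\em Douglas--Rachford method}
for two maximal monotone operators is
\begin{equation}\label{dr}
z_{k+1}=z_k-J_{T_1}(z_k)+J_{T_2}\big(2J_{T_1}(z_k)-z_k\big).
\end{equation}
Both maps are firmly non-expansive (see \cite{Eckstein92} for the
second), so Theorem \ref{upper} applies whenever they have a fixed point.
Fitzpatrick's representation of monotone operators by convex functions
\cite{Fitzpatrick88} shows that Algorithm \ref{dr} also inherits the slow
examples, even for convex minimization.

\begin{cor}
For $p\geq4$, there are a Lipschitz convex function $F$ on $\R^{4p+2}$
and a subspace $V$ containing a minimizer of $F$ with the following
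property. If $T_1$ is the normal cone mapping of $V$ and
$T_2=\partial F$, then some sequence generated by Algorithm \ref{dr}
satisfies $\|z_{k-1}-z_k\|=k^{-\theta_p+o(1)}$.
\end{cor}

\pf Take the trajectory of Theorem \ref{lower} with $\theta=\theta_p$.
For $x,y\in\R^{2p+1}$, define
$$F(x,y)=\sup_{l\geq1}\big\{\ip{x}{v_l}+\ip{x_l}{y}-\ip{x_l}{v_l}\big\},$$
and let $V=\{(x,y):y=0\}$. The function $F$ is convex and Lipschitz.
Letting $l\to\infty$ shows that $F\geq0$, and $F(0,0)=0$ because
$\ip{x_l}{v_l}\geq0$.

By Inequality \ref{monotone}, the supremum defining $F(x_k,v_k)$ is
attained at $l=k$. Hence $(v_k,x_k)\in\partial F(x_k,v_k)$, which means
that $J_{T_2}(x_{k-1},x_{k-1})=(x_k,v_k)$. Since $J_{T_1}$ is the
projection onto $V$, the sequence $z_k=(x_k,-x_k)$ satisfies Equation
\ref{dr}. \finpf

Thus, for convex minimization in $\R^n$, the slowest sustainable exponent
of the Douglas--Rachford method also exceeds $\frac12$ by an amount of
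order $(\log n)/n$.

\begin{thebibliography}{99}

\bibitem{BC17} H.H. Bauschke and P.L. Combettes.
{\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

\bibitem{BLT17} J.M. Borwein, G. Li, and M.K. Tam.
Convergence rate analysis for averaged fixed point iterations in common
fixed point problems. {\em SIAM J. Optim.}, 27:1--33, 2017.

\bibitem{BrezisLions78} H. Br\'ezis and P.-L. Lions.
Produits infinis de r\'esolvantes. {\em Israel J. Math.}, 29:329--345,
1978.

\bibitem{DDDL15} A. Daniilidis, G. David, E. Durand-Cartagena, and
A. Lemenant. Rectifiability of self-contracted curves in the Euclidean
space and applications. {\em J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem{DavisYin16} D. Davis and W. Yin.
Convergence rate analysis of several splitting schemes. In {\em Splitting
Methods in Communication, Imaging, Science, and Engineering}, pages
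115--163. Springer, 2016.

\bibitem{Eckstein92} J. Eckstein and D.P. Bertsekas.
On the Douglas--Rachford splitting method and the proximal point
algorithm for maximal monotone operators. {\em Math. Program.},
55:293--318, 1992.

\bibitem{Fitzpatrick88} S. Fitzpatrick.
Representing monotone operators by convex functions.
{\em Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20:59--65, 1988.

\bibitem{GuYang20} G. Gu and J. Yang.
Tight sublinear convergence rate of the proximal point algorithm for
maximal monotone inclusion problems. {\em SIAM J. Optim.}, 30:1905--1921,
2020.

\bibitem{GuYang23} G. Gu and J. Yang.
Tight convergence rate in subgradient norm of the proximal point
algorithm. arXiv:2301.03175, 2023.

\bibitem{Lehdili99} N. Lehdili and B. Lemaire.
The barycentric proximal method. {\em Comm. Appl. Nonlinear Anal.},
6:29--47, 1999.

\bibitem{Leventhal09} D. Leventhal.
Metric subregularity and the proximal point method.
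{\em J. Math. Anal. Appl.}, 360:681--688, 2009.

\bibitem{LiMordukhovich12} G. Li and B.S. Mordukhovich.
H\"older metric subregularity with applications to proximal point method.
{\em SIAM J. Optim.}, 22:1655--1684, 2012.

\bibitem{Martinet70} B. Martinet.
R\'egularisation d'in\'equations variationnelles par approximations
successives. {\em Rev. Fran\c{c}aise Informat. Recherche
Op\'erationnelle}, 4:154--158, 1970.

\bibitem{Rockafellar76} R.T. Rockafellar.
Monotone operators and the proximal point algorithm.
{\em SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{SiegelW23} J.W. Siegel and S. Wojtowytsch.
A qualitative difference between gradient flows of convex functions in
finite- and infinite-dimensional Hilbert spaces. arXiv preprint, 2023.

\bibitem{vNS41} J. von Neumann and I.J. Schoenberg.
Fourier integrals and metric geometry.
{\em Trans. Amer. Math. Soc.}, 50:226--251, 1941.

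\end{thebibliography}

\end{document}
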